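# When Does Diffusion Yield a Common Policy? Distributed Dual Ascent for Multitask Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diff-DAC architecture rests on two ideas: actor-critic is dual ascent on a linear program, and networked agents can cooperate by diffusing their parameters. We ask whether the agents learn a common policy when the parameter they diffuse is the dual variable itself. With an exact critic, the answer is governed by one number per state, the *mass drift*, which is computed from an obstacle problem on the network. If the drifts are positive, a small constant step size gives exact convergence to the policy that solves the linear program. The rate is $i^{-1/2}$, with an explicit constant that does not involve the step size. If one drift is negative, the time-averaged disagreement stays above a constant that is independent of step size and initialisation. Negative drift occurs for every combination matrix except exact averaging. On a ring, it can take agents that start at the optimum to policies with almost no multitask return, even with Robbins–Monro step sizes. A local rescaling restores convergence on every network.

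## I. Introduction

When data are spread over many devices, it is attractive to learn without a coordinator. Under *diffusion*, each agent improves its parameters with local data and then averages them with those of its neighbours. The usual guarantee is that small steps keep the agents close together, so that the network behaves like one centralised learner.

Valcarcel Macua et al. (2021) applied this mechanism to multitask reinforcement learning (MRL). They first derived a tabular actor-critic as projected dual ascent, $d\leftarrow[d+\beta A]^+$, where $A$ is the advantage function and the policy is obtained by normalising $d$. They then replaced $d$ with a parametric policy and diffused its parameters.

The aim of this work is to find out what happens if $d$ itself is diffused. The agents' dual variables stay within $O(\beta)$ of each other. Their policies, however, are ratios, so agreement also requires that the total mass of $d$ does not vanish.

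Diffusion can destroy this mass. Each agent leans slightly towards its own task, so the network may earn slightly more than any common policy. The critic then makes every action look bad on average, and mass is removed. With less mass, each agent leans further. We determine when this feedback occurs.

### Related work

For smooth strongly convex problems, diffusion with constant step size has a bias of the order of the step size (Chen and Sayed, 2013). Agreement under diminishing step sizes is known for projected non-convex problems (Bianchi and Jakubowicz, 2013) and for Diff-DAC (Valcarcel Macua et al., 2021, Theorem 2). These results concern parameters. They do not settle our question, because normalisation is discontinuous at zero mass.

For one agent, the dual update is regret matching⁺ (Hart and Mas-Colell, 2000; Tammelin, 2014) run at every state. Per-state regret minimisation goes back to Even-Dar et al. (2009), and Srinivasan et al. (2018) related regret matching to actor-critic methods. The closest convergence theory is that of Anagnostides et al. (2025); see also Dewasurendra and Jayawardhana (2026). A key fact in that theory is that the Euclidean norm of the regret vector never decreases. We show that diffusion breaks this property, and we compute the drift that replaces it. Our Theorem 1 adapts the classical squared-norm regret bound. Our remedy follows an idea of Farina et al. (2023), who stabilised regret matching⁺ in games by keeping it away from the origin.

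In MRL with heterogeneous dynamics, Jin et al. (2022) and Labbi et al. (2025) bound the error of methods that average at a server. Liu et al. (2026) show that a shared critic changes the sample paths of one shared softmax actor, but not its limit, in bandits with a common optimal arm. Here every agent has its own actor, and the limit itself changes. We know of no earlier analysis of dual ascent, or of regret matching⁺, in which the dual variables are diffused.

### Contributions

1. On every network and for every step size, the time-averaged critic is asymptotically at least the centralised optimum (Theorem 1).
2. Outside a borderline case, the signs of the mass drifts decide whether small steps lead to agreement. We obtain the exact convergence rate on one side (Theorem 2) and the exact time at which the optimum is abandoned on the other (Theorem 3).
3. A rescaling that needs no extra communication restores convergence for all tasks, networks and step sizes (Theorem 4).
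4. Without it, exact averaging is the only combination matrix that works for all tasks (Corollary 1), and on a ring almost all the multitask return can be lost (Theorem 5).

## II. Problem Formulation

In this section, we define the tasks and the policy that the agents should learn.

There are $N$ tasks. They share a finite state set $\mathbb S$, action sets $\mathbb A_s$ with at most $n$ elements, a reward $r(s,a,s')\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Task $k$ has transition kernel $\mathcal P_k$. Let $H\triangleq1/(1-\gamma)$. The advantage in task $k$ under a critic $v$ is
$$A_k^v(s,a)\triangleq\sum_{s'}\mathcal P_k(s'|s,a)\big(r(s,a,s')+\gamma v(s')\big)-v(s).\tag{1}$$

A bar denotes the average over $k$. Omitting $k$ gives a vector in $\mathbb R^N$. An unmarked norm is the maximum norm or its operator norm. Note that $|A_k^v|\le H$ for $v\in[0,H]^{\mathbb S}$, and that $|A_k^v-A_k^{v'}|\le2\|v-v'\|$.

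The *mean MDP* is the Markov decision process with kernel $\bar{\mathcal P}$. We write $v^\pi$ for the value of a policy $\pi$ in it, $v^\star$ for its optimal value, and $A_k^\star\triangleq A_k^{v^\star}$. The function $v^\star$ is the smallest $v$ with $\bar A^v\le0$ (Puterman, 2005, Ch. 6), so it solves the linear program from which Diff-DAC is derived.

In general, the value in the mean MDP differs from the average of the returns in the tasks. The two coincide in *one-decision problems*, which we use for all examples. Such a problem starts in a state $o$. In task $k$, action $a$ leads to a success state with probability $R_k(a)$, earning reward 1, and otherwise to a failure state, earning 0. Both of these states are absorbing, with a single action and no further reward.

## III. Networked Dual Ascent

In this section, we combine the dual update with diffusion.

Agent $k$ has access to task $k$ only and gives weight $c_{lk}\ge0$ to agent $l$. Let $C\triangleq(c_{lk})$. The following is assumed throughout.

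**Assumption 1.** $C$ is doubly stochastic and primitive.

Let $W\triangleq C^\top$ and $U\triangleq\mathbf 1\mathbf 1^\top/N$. Then $W^j\to U$ geometrically, so
$$\Phi\triangleq\sum_{j\ge1}(W^j-U)=(W-U)(I-W+U)^{-1}$$
is well defined.

At iteration $i$, agent $k$ holds a table $d_{k,i}\ge0$. Its *mass* at $s$ is $\sum_b d_{k,i}(s,b)$, and its policy is
$$\pi_{k,i}(a|s)=\frac{d_{k,i}(s,a)}{\sum_b d_{k,i}(s,b)},\tag{2}$$
taken to be uniform if the mass is zero. All agents start from one table $d_0$ with positive mass at every state. Given a step size $\beta>0$, they iterate:
$$\frac1N\sum_k\sum_a\pi_{k,i}(a|s)A_k^{v_i}(s,a)=0\quad\forall s\qquad\text{(critic)}\tag{3a}$$
$$\widehat d_{k,i+1}=\big[d_{k,i}+\beta A_k^{v_i}\big]^+\qquad\text{(adaptation)}\tag{3b}$$
$$d_{k,i+1}=\sum_l c_{lk}\,\widehat d_{l,i+1}\qquad\text{(combination)}\tag{3c}$$

Equation (3a) is the Bellman equation of a Markov reward process, so it has a unique solution $v_i\in[0,H]^{\mathbb S}$. It models a shared tabular critic that reaches equilibrium between actor updates, with all agents weighting the states alike. When the policies agree, it is the multitask Bellman equation of Diff-DAC. In a one-decision problem, $v_i(o)$ is the mean return of the agents on their own tasks. We abbreviate $A_{k,i}\triangleq A_k^{v_i}$.

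We measure disagreement and suboptimality by
$$\mathrm{dis}_i\triangleq\max_{k,l,s}\|\pi_{k,i}(\cdot|s)-\pi_{l,i}(\cdot|s)\|_1,\qquad\mathrm{gap}_i\triangleq\max_k\|v^\star-v^{\pi_{k,i}}\|.$$

## IV. The Mass Drift

In this section, we introduce the quantity that decides agreement. It is defined under the following condition.

**Assumption 2.** The mean MDP has a unique optimal action $a_s$ at every state $s$.

We call $(s,a)$ *suboptimal* if $a\ne a_s$, and we exclude the trivial case with no such pair. Let $\Delta\in(0,H]$ be the minimum of $-\bar A^\star(s,a)$ over suboptimal pairs, and let
$$\mathrm{err}_i\triangleq\max_{k,s}\big(1-\pi_{k,i}(a_s|s)\big).$$

When the critic is near $v^\star$, the vector $d_i(s,a)/\beta$ of a suboptimal pair approximately follows the map
$$F_g(y)\triangleq W[y+g]^+,\qquad g=A^\star(s,a).\tag{4}$$
Agents with $g_k>0$ create mass, the network spreads it, and agents with $g_k<0$ remove it. The fixed-point equation is a discrete obstacle problem, of the kind found in optimal stopping and in the divisible sandpile (Levine and Peres, 2009). We need the following standard property.

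**Proposition 1.** *If $\bar g<0$, then $F_g$ has a unique fixed point in $\mathbb R_+^N$. Its iterates converge to this point, uniformly over bounded sets of non-negative starting points.*

*Proof.* See Appendix A. ∎

For a suboptimal pair, let $y(s,a)$ be the fixed point for $g=A^\star(s,a)$. The *mass drift* at $s$ is
$$\kappa(s)\triangleq\frac1N\sum_k\sum_{a\ne a_s}y_k(s,a)\big(A_k^\star(s,a_s)-A_k^\star(s,a)\big).\tag{5}$$
It depends only on the tasks and on $C$. It is negative when the mass of the suboptimal actions lies mainly with agents that benefit from them.

We call $s$ *uncontested* if $A_k^\star(s,a)<0$ for all $k$ and all $a\ne a_s$. At such a state, $y(s,a)=0$ and $\kappa(s)=0$.

To see why $\kappa$ matters, rearrange (3a) as
$$\bar A_i(s,a_s)=\frac1N\sum_k\sum_{a\ne a_s}\pi_{k,i}(a|s)\big(A_{k,i}(s,a_s)-A_{k,i}(s,a)\big).\tag{6}$$
If the mass at $s$ is $\beta m$ with $m$ large, we expect $\pi_{k,i}(a|s)\approx y_k(s,a)/m$. Then $m$ should change by about $\kappa(s)/m$ per step, and $m^2$ by about $2\kappa(s)$. The next section turns this local heuristic into global results.

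## V. Convergence Analysis

In this section, we first bound the value reached by the network. We then decide whether the agents agree, and finally we modify the algorithm so that they always do.

**Theorem 1.** *There is a constant $K$, depending only on $n$, $H$ and $C$, such that for all $\beta$, $d_0$, $s$ and $T\ge1$,*
$$\frac1T\sum_{i<T}v_i(s)\ge v^\star(s)-H\varepsilon_T,\qquad\varepsilon_T\triangleq\frac1T\sqrt{\beta^{-2}\max_{s'}\|d_0(s',\cdot)\|_2^2+KT}.$$

*Proof.* See Appendix B. ∎

The network can reach this value either by agreeing on the optimal policy or by specialising. The next two theorems separate these cases.

**Theorem 2.** *Under Assumption 2, suppose that every state is uncontested or has $\kappa(s)>0$. For every $d_0$ there is $\beta_0>0$ such that the following hold for all $\beta\le\beta_0$ and all $k$.*

*i) If $s$ is uncontested, then $\pi_{k,i}(a_s|s)=1$ for all large $i$.*

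*ii) If $\kappa(s)>0$, then for every $a\ne a_s$,*
$$\lim_{i\to\infty}\sqrt i\;\pi_{k,i}(a|s)=\frac{y_k(s,a)}{\sqrt{2\kappa(s)}}.$$

*Proof.* The proof, in Appendices C and D, has three steps. Theorem 1 brings the policies near the optimum within $O(1/\beta)$ iterations. They remain there while the masses are large. The drift then keeps the masses large. ∎

A constant step size therefore leaves no bias in the policy. Where $\kappa(s)>0$, the mass grows like $\beta\sqrt{2\kappa(s)i}$, which acts as a diminishing step size. The restriction to small $\beta$ cannot be removed (Proposition 3).

**Theorem 3.** *Under Assumption 2, suppose that $\kappa(s)<0$ for some $s$. There are $\delta,\eta>0$, depending only on the tasks and on $C$, with the following properties.*

*i) For every $\beta>0$ and every $d_0$,*
$$\liminf_{T\to\infty}\frac1T\sum_{i<T}\mathrm{dis}_i\ge\delta.$$

*ii) Fix $d_0$ and define*
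$$\theta^\star\triangleq\min_{s:\,\kappa(s)<0}\frac{\|d_0(s,\cdot)\|_2^2}{2|\kappa(s)|}.$$
*There is $\Lambda>0$ such that, for each $\theta\in(0,\theta^\star)$, we have $\mathrm{err}_i=O(\beta)$ as $\beta\to0$, uniformly over $\Lambda/\beta\le i\le\theta/\beta^2$. The first iteration $t_\beta\ge\Lambda/\beta$ with $\mathrm{err}_{t_\beta}>\eta$ satisfies*
$$\lim_{\beta\to0}\beta^2t_\beta=\theta^\star.$$

*Proof.* See Appendix E. ∎

So the agents first come within $O(\beta)$ of the optimal policy and later leave it. A smaller step size delays the departure but leaves the lower bound $\delta$ unchanged. The departure takes order $\beta^{-2}$ iterations, so the usual ODE limit, which describes order $\beta^{-1}$ iterations, does not show it.

The analysis suggests a remedy. In the *floored* algorithm, the term $d_{k,i}(s,a)$ in (3b) is replaced by
$$\max\Big\{\sum_b d_{k,i}(s,b),\ \beta\sqrt i\Big\}\,\pi_{k,i}(a|s).\tag{7}$$
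This rescaling is local and does not change the agent's current policy.

**Theorem 4.** *For all tasks, all $\beta>0$ and all $d_0$, the floored algorithm satisfies $\frac1T\sum_{i<T}\mathrm{gap}_i=O(T^{-1/2})$. Under Assumption 2, it also satisfies $\mathrm{err}_i=O(i^{-1/2})$.*

*Proof.* See Appendix F. ∎

## VI. Examples

In this section, we return to the algorithm without the floor. We show that negative drift occurs on every network short of exact averaging, and that its cost can be large.

### A. Network dependence

Consider two agents with $c_{12}=c_{21}=c\in(0,1)$, so that the second eigenvalue of $C$ is $\lambda=1-2c$. Take a one-decision problem with
$$R(1)=\big(\tfrac12+\sigma,\ \tfrac12-\sigma\big),\qquad R(2)=\big(\tfrac12-\sigma-\Delta,\ \tfrac12+\sigma-\Delta\big),$$
where $\sigma,\Delta>0$ and $\sigma+\Delta\le\frac12$. If $\sigma<\Delta$, the state $o$ is uncontested. If $\sigma>\Delta$, substitution in (4) and (5) gives
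$$y(o,2)=\frac{\sigma-\Delta}{c}\,(c,\ 1-c),\qquad\kappa(o)=\frac{\sigma-\Delta}{2c}\,(\Delta-2\lambda\sigma).$$
In this range, small steps give convergence when $2\lambda\sigma<\Delta$. No constant step size gives agreement when $2\lambda\sigma>\Delta$.

On a general network, the drift has a simple form when two actions are nearly tied.

**Proposition 2.** *Let $s$ have two actions, with $A^\star(s,a_s)=h$ and $A^\star(s,a)=g-\zeta\mathbf 1$, where $\bar h=\bar g=0$. For fixed $h$ and $g$, as $\zeta\downarrow0$,*
$$\kappa(s)=\tfrac1N\langle\Phi g,\,h-g\rangle+O(\zeta).$$

*Proof.* Write the fixed-point equation as $y=W(y+g-\zeta\mathbf 1+e)$, where $e\ge0$ is the amount added by the projection. Averaging gives $\bar e=\zeta$, so $\|e\|\le N\zeta$. Iterating gives $y-\bar y\mathbf 1=\Phi(g+e)$. Some $e_k$ is positive, and for that agent $y_k<\zeta-g_k$. Hence $y$ stays bounded as $\zeta\downarrow0$. The claim follows from $\kappa(s)=\frac1N\langle y-\bar y\mathbf 1,h-g\rangle+\zeta\bar y$. ∎

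**Corollary 1.** *If $C=U$, then $\frac1T\sum_{i<T}\mathrm{gap}_i=O(T^{-1/2})$ for all tasks, $\beta$ and $d_0$. If $C\ne U$, there are one-decision problems with two actions and arbitrarily similar tasks for which Theorem 3(i) holds with one fixed $\delta>0$.*

*Proof.* If $C=U$, then $\mathrm{dis}_i=0$, and inequality (10) in Appendix B applies.

Otherwise $\Phi\ne0$. Since $\Phi\mathbf 1=0$, there is $g$ with $\bar g=0$ and $\Phi g\ne0$. Put $h=g-\Phi g$, which has mean zero. Take $R(1)=\frac12\mathbf 1+\epsilon h$ and $R(2)=\frac12\mathbf 1+\epsilon(g-\zeta\mathbf 1)$ with $\epsilon>0$ small. By homogeneity and Proposition 2,
$$\kappa(o)=\epsilon^2\big(-\|\Phi g\|_2^2/N+O(\zeta)\big),$$
which is negative for small $\zeta$. Rescaling $\epsilon$ has the same effect on (3b) as rescaling $\beta$, so one $\delta$ serves for all small $\epsilon$. ∎

### B. Specialisation on the ring

Valcarcel Macua et al. (2021) ran experiments on a ring with equal weights. They checked whether the high training returns of their neural agents came from specialisation, and found that they did not. For tabular dual ascent on the same network, specialisation can be extreme.

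Index the agents by $\mathbb Z_N$, with $N\ge10$, and let $c_{lk}=1/3$ when $l$ and $k$ are at distance at most 1. Fix $0<\epsilon\le1/8$. Consider a one-decision problem with one generalist action $a_o$ and one specialist action for each $j\in\mathbb Z_N$:
$$R_k(a_o)=1-3\epsilon,\qquad R_k(j)=\begin{cases}1&j=k,\\1-4\epsilon&\mathrm{dist}(j,k)\in\{1,2\},\\0&\text{otherwise.}\end{cases}$$
Each specialist has average return below $5/N$, so $a_o$ is optimal. We start at the optimum, with $d_0(o,\cdot)$ the unit mass on $a_o$, and we allow a step size $\beta_i$ that varies with the iteration.

**Theorem 5.** *Suppose that the step sizes are at most 1 and satisfy $\frac{23}{24}\beta_i\le\beta_{i+1}\le\beta_i$ and $\sum_{i\ge1}\beta_i^2>3/(2\epsilon^2)$. Then for all large $i$, agent $k$ uses only specialists within distance 2 of $k$, and:*

*i) every agent's policy has average return below $5/N$ over the tasks, while the optimum is $1-3\epsilon$;*

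*ii) agents at distance at least 5 use disjoint sets of actions;*

*iii) every agent earns $1-8\epsilon/3$ on its own task, which exceeds that optimum.*

*Proof.* See Appendix G. ∎

The hypotheses hold for every constant step size in $(0,1]$. They also hold for the Robbins–Monro schedule $\beta_i=\beta\tau/(i+\tau)$, for any $\beta\in(0,1]$ and large enough $\tau$. With that schedule, the proof shows that $d_{k,i}(o,\cdot)\to0$ for all $k$. The parameters thus reach agreement while the policies do not. Since all agents earn the same return at every iteration, private critics would give the same trajectory.

A variant of this example shows why Theorem 2 needs small steps.

**Proposition 3.** *Change $R_k(j)$ to 0 at distance 2. Then $\kappa(o)=\epsilon(1-7\epsilon)>0$. Yet for every constant $\beta\ge4/\epsilon$, we have $\pi_{k,i}(a_o|o)=0$ for all $k$ and all $i\ge2$.*

*Proof.* See Appendix G. ∎

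## VII. Conclusions

We studied the tabular dual ascent behind Diff-DAC when the dual variable is diffused. In time average, the value of the network always reaches the centralised optimum. Whether it does so with a common policy is decided, for small steps, by the signs of the mass drifts. Positive drift removes the usual bias of a constant step size. Negative drift produces disagreement that no constant step size removes, and a local floor on the mass prevents it.

The analysis uses exact advantages and an equilibrated critic, and it does not cover sampling noise. It also leaves open the borderline case in which no drift is negative but some contested state has zero drift.

## Appendix: Proofs

### A. Proof of Proposition 1

The map $F_g$ is continuous and order preserving. Given $\rho>0$, choose $c$ so large that $z\triangleq\Phi g+c\mathbf 1$ satisfies $z\ge\rho\mathbf 1$ and $z+g\ge0$. Since $W\Phi g+Wg=\Phi g+\bar g\mathbf 1$, we have $F_g(z)=z+\bar g\mathbf 1\le z$.

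The iterates from $0$ therefore increase and those from $z$ decrease, to fixed points $y\le y'$. They enclose the iterates from every point of $[0,\rho]^N$. It remains to show that $y=y'$.

Let $p=y'-y$ and $q=[y'+g]^+-[y+g]^+$. Then $0\le q\le p$ and $p=Wq$. As $W$ preserves sums, $q=p$. Hence $p=Wp$, so $p$ is a constant vector. If this constant were positive, $q=p$ would force $y+g\ge0$. Then $y=W(y+g)$, which gives $\bar g=0$, a contradiction. ∎

### B. Basic estimates and proof of Theorem 1

We treat the plain and floored algorithms together. Define
$$x_{k,i}\triangleq d_{k,i}/\beta,\quad m_{k,i}(s)\triangleq\sum_ax_{k,i}(s,a),\quad E_i(s)\triangleq\|\bar x_i(s,\cdot)\|_2^2,\quad\underline m_i\triangleq\min_s\bar m_i(s).$$
Then $\sqrt{E_i(s)}\le\bar m_i(s)\le\sqrt{nE_i(s)}$, and for every pair $(s,a)$,
$$x_{i+1}=W[x_i+f_i+A_i]^+.\tag{8}$$
Here $f_i=0$ for the plain algorithm, and $f_{k,i}(s,a)=[\sqrt i-m_{k,i}(s)]^+\pi_{k,i}(a|s)$ for the floored one. In the floored case $m_{k,i+1}(s)\ge\sqrt i-nH$, so $[\sqrt i-m_{k,i}(s)]^+\le nH+1$ for all $i$. Set
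$$G\triangleq(n+1)H+1,\quad D\triangleq G\sum_{j\ge1}\|W^j-U\|,\quad B\triangleq D+G,\quad K\triangleq7n^2B^2.$$

**Lemma 1.** *For both algorithms:*

*i) $|x_{k,i}(s,a)-\bar x_i(s,a)|\le D$ and $\|\bar m_i(s)\pi_{k,i}(\cdot|s)-\bar x_i(s,\cdot)\|_1\le2nD$.*

*ii) $|\bar x_{i+1}-\bar x_i|\le G$ and $\bar x_{i+1}-\bar x_i=\bar A_i+\bar f_i+e_i$. Here $0\le e_i\le H$, and $e_i(s,a)=0$ if $\bar x_i(s,a)\ge B$.*

*iii) $E_i(s)\le E_0(s)+Ki$. For the plain algorithm, also $|E_{i+1}(s)-E_i(s)|\le K$.*

*Proof.* Write (8) as $x_{i+1}=W(x_i+u_i)$, where $|u_i|\le|f_i+A_i|\le G$. The initial table is common, so
$$(I-U)x_i=\sum_{j=1}^i(W^j-U)u_{i-j}.$$
This gives the first bound in (i). The second follows from $x_{k,i}=m_{k,i}\pi_{k,i}$ and $|m_{k,i}-\bar m_i|\le nD$.

For (ii), average (8) and let $e_i$ be the mean amount added by the projection. If $\bar x_i(s,a)\ge B$, every agent has $x_{k,i}(s,a)\ge G\ge H$, so the projection is inactive.

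For (iii), fix $s$ and suppose first that $f_{k,i}(s,\cdot)=0$ for all $k$. With inner products taken over actions, (3a) and (i) give
$$|\langle\bar x_i,\bar A_i\rangle|=\Big|\frac1N\sum_k\langle\bar x_i-\bar m_i\pi_{k,i},A_{k,i}\rangle\Big|\le2nDH.$$
By (ii), $0\le\langle\bar x_i,e_i\rangle\le nBH$. Expanding the square,
$$|E_{i+1}(s)-E_i(s)|\le4nDH+2nBH+nG^2\le K.$$
If instead some $f_{k,i}(s,\cdot)\ne0$, then $m_{k,i}(s)<\sqrt i$. Hence $\bar m_{i+1}(s)\le\sqrt i+nB$, and $E_{i+1}(s)\le K(i+1)$. Induction gives (iii). ∎

When the denominators are positive, part (i) implies
$$\mathrm{dis}_i\le\frac{4nD}{\underline m_i},\qquad\sum_{a\ne b}\pi_{k,i}(a|s)\le\frac{2nD+\sum_{a\ne b}\bar x_i(s,a)}{\bar m_i(s)}\quad\forall b\in\mathbb A_s.\tag{9}$$

We now prove Theorem 1, for both algorithms. Let $\tilde v=\frac1T\sum_{i<T}v_i$. Since $\bar A^v$ is affine in $v$, Lemma 1 gives
$$\bar A^{\tilde v}(s,a)=\frac1T\sum_{i<T}\bar A_i(s,a)\le\frac{\bar x_T(s,a)}T\le\varepsilon_T.$$
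Adding the constant $H\varepsilon_T$ to $\tilde v$ lowers every advantage by $\varepsilon_T$. Therefore $\tilde v+H\varepsilon_T\ge v^\star$. ∎

**Lemma 2.** *For every policy $\pi$, we have $\|v_i-v^\pi\|\le H^2\max_{k,s}\|\pi_{k,i}(\cdot|s)-\pi(\cdot|s)\|_1$.*

*Proof.* Since $\sum_a\pi(a|s)\bar A^{v^\pi}(s,a)=0$, equation (3a) reads $v_i-v^\pi=b+\gamma Q(v_i-v^\pi)$. Here $Q$ is a stochastic matrix and
$$b(s)=\frac1N\sum_{k,a}\big(\pi_{k,i}(a|s)-\pi(a|s)\big)A_k^{v^\pi}(s,a).$$
Thus $\|v_i-v^\pi\|\le H\|b\|$, and the claim follows from $|A_k^{v^\pi}|\le H$. ∎

As $v^\star\ge v^{\pi_{k,i}}$, Lemma 2 gives $\mathrm{gap}_i\le\sum_s(v^\star-v_i)(s)+|\mathbb S|H^2\mathrm{dis}_i$. Together with Theorem 1,
$$\frac1T\sum_{i<T}\mathrm{gap}_i\le|\mathbb S|H\varepsilon_T+\frac{|\mathbb S|H^2}T\sum_{i<T}\mathrm{dis}_i.\tag{10}$$

### C. Behaviour near the optimum

Let Assumption 2 hold. Every policy satisfies $v^\pi(s)-v^\star(s)\le\sum_a\pi(a|s)\bar A^\star(s,a)$. This inequality and Lemma 2, applied to the optimal policy, give
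$$\Delta\,\mathrm{err}_i\le\mathrm{gap}_i,\qquad|A_{k,i}-A_k^\star|\le4H^2\mathrm{err}_i.\tag{11}$$

Let $\eta_0\triangleq\Delta/(8H^2+2G)$. If $\mathrm{err}_i\le\eta_0$, then at suboptimal pairs $\bar A_i+\bar f_i\le-\Delta+(4H^2+G)\eta_0=-\Delta/2$. By Lemma 1(ii), at such pairs,
$$\mathrm{err}_i\le\eta_0\ \Longrightarrow\ \bar x_{i+1}(s,a)\le\max\{2B,\ \bar x_i(s,a)-\Delta/2\}.\tag{12}$$

Set $\eta_1\triangleq\min\{\eta_0/(4n),\ \Delta/(4nG)\}$ and $M_1\triangleq8nB/\eta_0$.

**Lemma 3.** *For either algorithm, suppose that $\mathrm{err}_j\le\eta_1$, that $i-j\ge2\max_s\bar m_j(s)/\Delta$, and that $\underline m_t\ge M_1$ for $j\le t\le i$. Then*
$$\bar x_i(s,a)\le2B\ \text{ at all suboptimal pairs},\qquad\mathrm{err}_i\le4nB/\underline m_i.\tag{13}$$

*Proof.* We show by induction that $\mathrm{err}_t\le\eta_0$ for $j\le t\le i$. If this holds before $t$, then (12) gives, at suboptimal pairs,
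$$\bar x_t(s,a)\le\max\{2B,\ \eta_1\bar m_j(s)-(t-j)\Delta/2\}.$$
If the second term is positive, then $\bar m_t(s)\ge\bar m_j(s)-nG(t-j)\ge\bar m_j(s)/2$. In either case, $\bar x_t(s,a)\le2B+2\eta_1\bar m_t(s)$. By (9), $\mathrm{err}_t\le4nB/M_1+2n\eta_1\le\eta_0$.

At $t=i$ the second term is not positive, so (13) follows from (9). ∎

From here to the end of Appendix E, we consider the plain algorithm. Call an iteration $i\ge L$ *$(\eta,L)$-settled* if $\mathrm{err}_t\le\eta$ for $i-L\le t\le i$ and $\bar x_{i-L}(s,a)\le3B$ at all suboptimal pairs.

**Lemma 4.** *For every $\epsilon>0$ there are $L$, $M$ and $0<\eta\le\min\{\eta_0,\epsilon/(4H^2)\}$, independent of $\beta$ and $d_0$, such that at every $(\eta,L)$-settled iteration $i$:*

*i) $\|x_t(s,a)-y(s,a)\|\le\epsilon$ for $t\in\{i,i+1\}$ and all suboptimal pairs;*

*ii) $|E_{i+1}(s)-E_i(s)-2\kappa(s)|\le\epsilon$ at every state with $\bar m_i(s)\ge M$.*

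*Proof.* Let $0<\epsilon'\le\min\{\epsilon,1\}$. At a suboptimal pair, $\|x_{i-L}(s,a)\|\le4B$. By Proposition 1, choose $L$ so that $L$ or more iterations of (4) bring every such vector within $\epsilon'/2$ of $y(s,a)$.

We have $\|F_g(z)-F_{g'}(z')\|\le\|z-z'\|+\|g-g'\|$. By (11), using the actual advantages for at most $L+1$ steps therefore adds an error of at most $4H^2\eta(L+1)$. Choose $\eta\le\eta_0$ to make this at most $\epsilon'/2$. This proves (i), with $\epsilon'$ in place of $\epsilon$.

For (ii), let $\mu=\bar x_i(s,a_s)$. The implied constants below depend only on the tasks and on $C$. By (i) and Lemma 1(i), both $\mu$ and $m_{k,i}(s)$ equal $\bar m_i(s)+O(1)$. So for large $M$ and $a\ne a_s$,
$$\mu\,\pi_{k,i}(a|s)=y_k(s,a)+O(\epsilon'+1/M).$$
Substituting in (6), and using (11) and $\eta\le\epsilon'$, gives
$$\mu\bar A_i(s,a_s)=\kappa(s)+O(\epsilon'+1/M).$$
For large $M$ we have $\mu\ge B$, so the projection is inactive at $(s,a_s)$. Hence
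$$\bar x_{i+1}(s,a_s)^2-\mu^2=2\mu\bar A_i(s,a_s)+\bar A_i(s,a_s)^2=2\kappa(s)+O(\epsilon'+1/M).$$
By (i), the other terms of $E(s)$ change by $O(\epsilon')$. Take $\epsilon'$ small and $M$ large. ∎

**Lemma 5.** *For every $d_0$ there is $\Lambda$ such that, for all small $\beta$, (13) holds whenever $i\ge\Lambda/\beta$ and $\underline m_t\ge M_1$ for all $t\le i$.*

*Proof.* Fix $\Lambda_0>|\mathbb S|H\max_s\|d_0(s,\cdot)\|_2/(\Delta\eta_1)$ and let $T=\lceil\Lambda_0/\beta\rceil$. For $t\le T$, Lemma 1(iii) gives $\beta^2E_t(s)=\|d_0(s,\cdot)\|_2^2+O(\beta)$. Hence $c_1/\beta\le\bar m_t(s)\le c_2/\beta$ for small $\beta$, with constants $c_1,c_2>0$.

By (9), $\mathrm{dis}_t=O(\beta)$ for these $t$. By (10), (11) and the choice of $\Lambda_0$, some $j<T$ has $\mathrm{err}_j\le\eta_1$ when $\beta$ is small. Lemma 3 now gives the claim with $\Lambda=\Lambda_0+2c_2/\Delta$. ∎

We use the last two lemmas in a combined form. Given $\epsilon$, take $\eta,L,M$ from Lemma 4. Put $M(\epsilon)\triangleq\max\{M,M_1,4nB/\eta\}$ and $i_1\triangleq\lceil\Lambda/\beta\rceil+L$. For small $\beta$:

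$(\dagger)$ *If $i\ge i_1$ and $\underline m_t\ge M(\epsilon)$ for all $t\le i$, then $i$ is settled, (13) holds, and both conclusions of Lemma 4 hold at every state.*

### D. Proof of Theorem 2

Choose $\epsilon$ smaller than every positive $\kappa(s)$, and smaller than $|A_k^\star(s,a)|/2$ for all $k$ and all suboptimal pairs at uncontested states. Since $i_1=O(1/\beta)$, Lemma 1(iii) gives $E_t(s)\ge M(\epsilon)^2$ for all $s$ and all $t\le i_1+1$ when $\beta$ is small.

Suppose that $(\dagger)$ applies at iterations $i_1,\dots,i$. If $\kappa(s)>0$, then $E_{i+1}(s)\ge E_i(s)+\kappa(s)$.

If $s$ is uncontested and $a\ne a_s$, then $x_{k,i}(s,a)+A_{k,i}(s,a)\le2\epsilon+A_k^\star(s,a)<0$ for all $k$. Hence $x_{i+1}(s,a)=0$. If $i>i_1$, the same argument at $i-1$ gives $x_i(s,a)=0$. In that case $\bar x_i(s,a_s)=\bar m_i(s)\ge B$, so every agent has positive mass at $s$ and plays $a_s$. Then (6) gives $\bar A_i(s,a_s)=0$, and so $E_{i+1}(s)=E_i(s)$.

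By induction, $E_t(s)\ge M(\epsilon)^2$ for all $t$ and $s$, and $(\dagger)$ applies at every $i\ge i_1$. This proves (i).

At states with $\kappa(s)>0$, the mass tends to infinity while the suboptimal entries stay bounded. With (i) and (9), this gives $\mathrm{err}_i\to0$. So for every $\epsilon$, Lemma 4 applies at all large $i$. At these states we obtain
$$x_i(s,a)\to y(s,a)\quad(a\ne a_s),\qquad E_{i+1}(s)-E_i(s)\to2\kappa(s).$$
Therefore $m_{k,i}(s)=\sqrt{E_i(s)}+O(1)\sim\sqrt{2\kappa(s)i}$, and (ii) follows from (2). ∎

### E. Proof of Theorem 3

At a state with $\kappa(s)<0$, some $y_k(s,a)$ is positive. Choose $\epsilon$ smaller than both $|\kappa(s)|$ and $\frac12\max_{k,a}y_k(s,a)$ at every such state. Take $\eta,L,M$ from Lemma 4, and decrease $\eta$ until $\epsilon/\eta\ge M+nD$. This is the $\eta$ of the theorem.

Let $\kappa(s)<0$ and let $i$ be $(\eta,L)$-settled. By Lemma 4(i), some suboptimal entry has $x_{k,i}(s,a)\ge\epsilon$. Since $\pi_{k,i}(a|s)\le\eta$, we get $m_{k,i}(s)\ge\epsilon/\eta$, and hence $\bar m_i(s)\ge M$. By Lemma 4(ii),
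$$E_{i+1}(s)-E_i(s)\le\kappa(s)<0\quad\text{at every }(\eta,L)\text{-settled }i.\tag{14}$$

*Part (i).* Call $i$ *bad* if $\mathrm{err}_i>\eta$, and *good* otherwise. Let $\nu_T$ and $\omega_T$ count the bad and the unsettled iterations before $T$.

For a suboptimal pair, consider $\phi_i=[\bar x_i(s,a)-2B]^+$. It increases by at most $G$ at a bad iteration. By (12), it does not increase at a good iteration, and it decreases by at least $\Delta/2$ if in addition $\bar x_i(s,a)>3B$. So at most $2(\phi_0+G\nu_T)/\Delta$ good iterations before $T$ have $\bar x_i(s,a)>3B$.

If $i\ge L$ is unsettled, then either $[i-L,i]$ contains a bad iteration, or $i-L$ is one of the good iterations just counted. Hence, as $T\to\infty$,
$$\omega_T\le c\,\nu_T+O(1),\qquad c\triangleq L+1+2n|\mathbb S|G/\Delta.$$

Fix $s$ with $\kappa(s)<0$. By (14) and Lemma 1(iii),
$$0\le E_T(s)\le E_0(s)-|\kappa(s)|(T-\omega_T)+K\omega_T.$$
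It follows that
$$\liminf_{T\to\infty}\frac{\nu_T}T\ge\rho\triangleq\frac{|\kappa(s)|}{c\,(K+|\kappa(s)|)}.$$
By (11), every bad iteration has $\mathrm{gap}_i\ge\Delta\eta$. Since $\varepsilon_T\to0$, inequality (10) proves (i) with $\delta=\Delta\eta\rho/(|\mathbb S|H^2)$. None of these constants depends on $\beta$ or $d_0$.

*Part (ii).* Take $\Lambda$ from Lemma 5 and fix $\theta\in(0,\theta^\star)$. The functions $\ell_s(t)\triangleq\|d_0(s,\cdot)\|_2^2+2\kappa(s)t$ are all at least some $c_0>0$ on $[0,\theta]$. Let $0<\epsilon'<c_0/(4\theta)$. We claim that, for small $\beta$,
$$|\beta^2E_i(s)-\ell_s(\beta^2i)|\le\epsilon'\theta+O(\beta)\quad\text{for all }s\text{ and all }i\le\theta/\beta^2.\tag{15}$$

To see this, use $(\dagger)$ with $\epsilon'$. By Lemma 1(iii), the first $i_1=O(1/\beta)$ steps contribute $O(\beta)$ to the left side. As long as (15) holds, $\underline m_t\ge\sqrt{c_0/2}/\beta\ge M(\epsilon')$, so each later step contributes at most $\epsilon'\beta^2$. Induction proves (15).

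Lemma 5 now gives $\mathrm{err}_i=O(\beta)$ for $\Lambda/\beta\le i\le\theta/\beta^2$. In particular, $\liminf_{\beta\to0}\beta^2t_\beta\ge\theta$.

For the upper bound, let $s$ attain the minimum in the definition of $\theta^\star$, and put $i_2=\lfloor\theta/\beta^2\rfloor$. At suboptimal pairs, the bound $\bar x_i\le2B$ holds at $i=\lceil\Lambda/\beta\rceil$, and by (12) it persists until $t_\beta$. So for small $\beta$, every $i\in[i_2,t_\beta)$ is $(\eta,L)$-settled. By (14), $t_\beta-i_2\le E_{i_2}(s)/|\kappa(s)|$. With (15),
$$\limsup_{\beta\to0}\beta^2t_\beta\le\theta+2(\theta^\star-\theta)+\epsilon'\theta/|\kappa(s)|.$$
Let $\epsilon'\downarrow0$ and then $\theta\uparrow\theta^\star$. ∎

### F. Proof of Theorem 4

For the floored algorithm, $\underline m_{i+1}\ge\sqrt i-nH$. By (9) and $\mathrm{dis}_i\le2$, we have $\mathrm{dis}_i=O((i+1)^{-1/2})$. The first claim follows from (10).

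Under Assumption 2, the first claim and (11) show that $\mathrm{err}_j\le\eta_1$ for arbitrarily large $j$. Choose such a $j$ with $\underline m_t\ge M_1$ for all $t\ge j$. Lemma 3 gives $\mathrm{err}_i\le4nB/\underline m_i=O(i^{-1/2})$ for all large $i$. ∎

### G. Proofs of Theorem 5 and Proposition 3

*Theorem 5.* Put $b_i=4\epsilon\beta_i\le1/2$. We prove by induction that there are numbers
$$\mu_i\in[0,1],\qquad p_i\in[0,2b_i],\qquad q_i\in[0,3b_i/4],\qquad\mu_i+p_i>0,$$
such that $d_{k,i}(o,a_o)=\mu_i$ and
$$d_{k,i}(o,j)=\frac{p_i+2q_i}3,\quad\frac{p_i+q_i}3,\quad\frac{q_i}3,\quad0$$
when $\mathrm{dist}(j,k)$ is $0$, $1$, $2$ and at least $3$, respectively. Initially $(\mu_0,p_0,q_0)=(1,0,0)$.

Each agent's specialist entries sum to $z_i\triangleq p_i+2q_i$, and one third of this lies on its own specialist. So every agent earns $v_i(o)=1-4\epsilon+4\epsilon u_i$ on its own task, where
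$$u_i\triangleq\frac{\mu_i/4+z_i/3}{\mu_i+z_i}\in\Big[\frac14,\frac13\Big].$$
After adaptation, the entries of $a_o$ and of the specialists at distances 0 and 1 are
$$\mu_{i+1}=\Big[\mu_i-\frac{b_iz_i}{12(\mu_i+z_i)}\Big]^+,\quad p_{i+1}=\frac{z_i}3+b_i(1-u_i),\quad q_{i+1}=\Big[\frac{p_i+q_i}3-b_iu_i\Big]^+.\tag{16}$$
The entry at distance 2 becomes $[q_i/3-b_iu_i]^+=0$, and more distant entries remain zero. The combination step then restores the stated form. Moreover,
$$\tfrac23b_i\le p_{i+1}\le\big(\tfrac76+\tfrac34\big)b_i=\tfrac{23}{12}b_i\le2b_{i+1},\qquad q_{i+1}\le\big(\tfrac{11}{12}-\tfrac14\big)b_i\le\tfrac34b_{i+1}.$$
This completes the induction.

For $i\ge1$ we have $z_i\ge2b_i/3$. Since $\mu_i\le1$ and $b_i\le1/2$, this gives $z_i/(\mu_i+z_i)\ge b_i/2$. Hence
$$\mu_{i+1}\le\big[\mu_i-b_i^2/24\big]^+=\big[\mu_i-\tfrac23\epsilon^2\beta_i^2\big]^+.$$
By the hypothesis on $\sum\beta_i^2$, the sequence $\mu_i$ reaches zero in finite time and stays there. From then on, agent $k$ uses only specialists within distance 2, which gives (i) and (ii). Also $u_i=1/3$, which gives (iii). ∎

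*Proposition 3.* For specialist $j$, the advantage $A_k^\star(o,j)$ equals $3\epsilon$ at distance 0, $-\epsilon$ at distance 1, and $-(1-3\epsilon)$ elsewhere. Substitution in (4) shows that $y_k(o,j)$ equals $3\epsilon$, $5\epsilon/2$ and $\epsilon/2$ at distances 0, 1 and 2, and zero elsewhere. Since $A_k^\star(o,a_o)=0$, equation (5) gives
$$\kappa(o)=-9\epsilon^2+5\epsilon^2+\epsilon(1-3\epsilon)=\epsilon(1-7\epsilon).$$

While $q_i=0$, no agent uses a specialist at distance 2, so (16) remains valid. Let $b=4\epsilon\beta\ge16$. Then (16) gives $(\mu_1,p_1,q_1)=(1,3b/4,0)$, followed by $\mu_2=q_2=0$ and $0<p_2\le b$.

Whenever $\mu_i=q_i=0$ and $0<p_i\le b$, we have $u_i=1/3$. Hence $\mu_{i+1}=q_{i+1}=0$ and $0<p_{i+1}=p_i/3+2b/3\le b$. So $\mu_i=0$ for all $i\ge2$. ∎
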